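# The Protocol-Independent Query Complexity of Bayesian Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayesians with a common prior can reach approximate agreement in a conversation whose length does not depend on how much they know. Aaronson (2005) showed that agents who can only sample from the prior can imitate such a conversation, using a number of oracle calls exponential in the accuracy parameters. He asked whether polynomially many calls suffice. We show that they do not, *whichever protocol the agents follow*. Bringing two beliefs about a binary label within expected distance $\varepsilon$ requires $2^{\Omega(1/\varepsilon)}$ calls, even with communication linear in the length of the agents' signals. For agreement on a decision with regret $\eta$, we determine the complexity up to a logarithmic factor in the exponent: it is $2^{\widetilde\Theta(1/\eta)}$ for every fixed number $K\ge3$ of actions. Finally, $2^{\Omega(\log^2(1/\varepsilon))}$ calls are necessary even when the signals are independent and agreement may fail with probability $1/5$.

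## 1 Introduction

Predictions are often made by two parties who see different evidence, such as a clinician and a trained model. If they share a prior and reason correctly, conversation removes their disagreement (Aumann, 1976; Geanakoplos and Polemarchakis, 1982). Aaronson (2005) proved that $O(1/(\delta\varepsilon^2))$ bits bring their expectations within $\varepsilon$ with probability $1-\delta$. He also studied agents who access the prior only through a sampling oracle. Such agents can imitate one particular protocol, in which noisy expectations are announced in turn, at a cost exponential in $1/(\delta^3\varepsilon^6)$. He left open whether the cost can be made polynomial in $1/\varepsilon$ and $1/\delta$.

Is agreement itself expensive, or only this way of reaching it? A lower bound for one protocol cannot decide the matter. The agents need not learn the label, and they need not announce their beliefs. They may withhold information, or randomize it, precisely to keep hard inferences from becoming relevant. Aaronson's own attenuated protocol shows that partial disclosure can save communication.

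We construct a prior on which every such strategy is expensive. The agents' types lie on a cycle with one defective edge, and the defect creates a small disagreement. A conservation law shows that conversation can move this disagreement along the cycle or spread it out. Removing it requires information about types far from the defect, and a perturbation of the prior makes that information exponentially costly.

**Contributions.**

1. **An exponential lower bound for all protocols** (Proposition 1): expected disagreement $\varepsilon$ requires $2^{\Omega(1/\varepsilon)}$ calls. Hence no agreement protocol can be imitated at polynomial cost (Corollary 1).
2. **A nearly tight bound for decisions** (Propositions 1 and 2): agreeing on one of $K\ge3$ actions with regret $\eta$ requires $2^{\Omega(1/\eta)}$ calls, and $2^{O(\eta^{-1}\log(K/\eta))}$ calls suffice.
3. **Hardness without correlation or rare events** (Proposition 3): the cost remains superpolynomial for independent signals and $\delta=1/5$.

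## 2 Setup

An *instance* is a finite probability space $(\Omega,D)$ with a label $f:\Omega\to[0,1]$ and signals $x,y:\Omega\to\{0,1\}^w$. Nature draws $\omega\sim D$. Alice sees $x(\omega)$ and Bob sees $y(\omega)$.

**Definition 1 (Calls and protocols).** A *call* specifies a side, Alice's or Bob's, and a string $s$. It returns $(x(\omega'),y(\omega'),f(\omega'))$ for a fresh $\omega'\sim D$ conditioned on that side's signal being $s$. It returns $\bot$ if that signal cannot occur. Either agent may call either side, and answers are private.

A *$(Q,B)$-protocol* makes at most $Q$ adaptive calls and exchanges at most $B$ bits, whatever answers it receives. It may depend on $w$, but it accesses the instance only through the signals and the calls. Computation, private coins and a finite shared random string are free. The transcript $\Pi$ consists of the shared string and the messages.

A call combines Aaronson's two subroutines, which sample a state and evaluate $f$. In our hard instances a state is just the triple $(x,y,f)$, so separate evaluations of $f$ would not help.

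**Definition 2 (Agreement).** The agents' beliefs are $a=\mathbb E[f\mid x,\Pi]$ and $b=\mathbb E[f\mid y,\Pi]$. Their disagreement is
$$\mathrm{Dis}=\mathbb E|a-b|.$$
They *$(\varepsilon,\delta)$-agree* if $\Pr(|a-b|>\varepsilon)\le\delta$, which implies $\mathrm{Dis}\le\varepsilon+\delta$.

Given a known utility $U:\mathcal A\times[0,1]\to[0,1]$ and an action $\hat c\in\mathcal A$ determined by $\Pi$, their regret is
$$\mathrm{Reg}=V^A+V^B-2\,\mathbb E\,U(\hat c,f),\qquad V^A=\mathbb E\max_{c\in\mathcal A}\mathbb E[U(c,f)\mid x,\Pi],$$
where $V^B$ is defined in the same way from $y$.

**Intuitions.** Small regret means that neither agent could gain much by overruling the joint decision. All conditional expectations refer to the true instance and to the protocol actually run. We do not ask the agents to compute them, which only strengthens our lower bounds. Some limit on communication is needed, since exchanging both signals gives $a=b$ without any calls. Aaronson's protocols use a number of bits independent of $w$, whereas our lower bounds allow $w/4$.

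Both measures are stable in total variation (proof in Appendix A.1).

**Lemma 1 (Stability).** *If two laws of $(x,y,f,\Pi)$ are within total variation distance $\gamma$, their values of $\mathrm{Dis}$ differ by at most $5\gamma$, and their values of $\mathrm{Reg}$ by at most $4\gamma$.*

**Goals.** We seek the least $Q$ with which some protocol reaches agreement on every instance. Table 1 summarizes our bounds.

| Goal | Calls necessary | Calls sufficient |
|---|---|---|
| $\mathrm{Dis}\le\varepsilon$ | $2^{\Omega(1/\varepsilon)}$ | $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ |
| $\mathrm{Reg}\le\eta$, with $K\ge3$ actions | $2^{\Omega(1/\eta)}$ | $2^{O(\eta^{-1}\log(K/\eta))}$ |
| $(\varepsilon,1/5)$-agreement, independent signals | $2^{\Omega(\log^2(1/\varepsilon))}$ | $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ |

*Table 1: Worst-case query complexity, minimized over protocols.*

## 3 The Perturbed Cycle, Hiding and Conservation

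**Key insight: disagreement is conserved.** Every transcript reweights the prior by a product $r(i)r(j)$ of functions of the two types. On a cycle with alternating labels, the bias of type $v$ is proportional to $r(v+1)-r(v-1)$. After multiplication by $r(v)$, these differences telescope. Their sum is therefore fixed by the values of $r$ far from the defect, and a protocol that makes few calls must leave $r$ essentially constant there.

### 3.1 Types and names

A *type model* is a law $D_0$ of $(i,j,\sigma)$, where $i$ and $j$ range over disjoint finite sets and $\sigma\in\{\pm1\}$. The label is $f=(1+\sigma)/2$.

To obtain an instance, create $N=2^{\lfloor w/3\rfloor}$ copies of each type and give all copies distinct $w$-bit names. Draw $(i,j,\sigma)\sim D_0$, then independently draw a uniform copy of $i$ and a uniform copy of $j$. The signals are the names of these copies. The protocol may know $D_0$, but it does not know the naming.

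A *channel* $P$ assigns a transcript law $P_{ij}$ to each pair of types. It is *rectangular* if $P_{ij}(\pi)=\mu_\pi(i)\nu_\pi(j)$ for nonnegative functions $\mu_\pi,\nu_\pi$. We write $\mathrm{Dis}(P)$ and $\mathrm{Reg}(P)$ for the quantities of Definition 2 with types in place of signals.

We analyze calls in the *tree experiment*, which starts with two roots of types $i$ and $j$. A call on a vertex creates a new child. The child's type and the edge's label $\sigma$ are drawn from $D_0$ conditioned on the parent's type. Each vertex is shown under an independent uniform name. A call goes to the earliest vertex with the requested side and name, and returns $\bot$ if there is none. Let $\bar P_{ij}$ be the transcript law in this experiment.

The next lemma, proved in Appendix A.2, transfers conclusions from the tree experiment to a single fixed instance.

**Lemma 2 (Names do not help).** *Fix $D_0$, $Q$ and $\xi>0$. For all sufficiently large $w$, every $(Q,w/4)$-protocol has the following properties.*

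1. *Under every naming, the induced channel $P$ is rectangular. Each agent's posterior law of $f$ depends only on that agent's type and on $\Pi$.*
2. *Under some naming, $\mathrm{TV}(P_{ij},\bar P_{ij})\le\xi$ for all $i,j$.*

### 3.2 The perturbed cycle

**Definition 3 (Perturbed cycle).** Let $d\ge4$ and $n=4d$. Place the types $1,\dots,n$ on a cycle, with odd types belonging to Alice and even types to Bob. For $1\le v<n$, give the edge $\{v,v+1\}$ the sign $(-1)^{v+1}$. Give the closing edge $\{n,1\}$ the sign $+1$. Draw $(i,j,\sigma)$ as follows.

- **Step**, with probability $1/3$: choose a uniform edge and output its endpoints and its sign.
- **Jump**, with probability $2/3$: choose $i$, $j$ and $\sigma$ independently and uniformly.

Conditioned on one type, a step occurs with probability $1/3$ and leads to a uniform neighbor. Every type other than $1$ and $n$ has one edge of each sign.

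Call the types $d+1,\dots,3d$ *deep*. They make up half of each agent's types. For deep $v$, let $\hat v$ be the element of $\{d+1,d+2\}$ with the same parity as $v$. For all other $v$, let $\hat v=v$.

The associated decision problem is classification with abstention (Chow, 1970):
$$U(1,f)=f,\qquad U(0,f)=1-f,\qquad U(\mathrm{abstain},f)=\frac{1+\tau}{2},\qquad \tau=\frac1{64d}.\tag{1}$$

### 3.3 The hiding and conservation lemmas

Telling deep types apart requires following steps all the way to the defect. Along the way, a step looks like a jump to another deep type. Appendix A.4 shows that adaptive exploration cannot overcome this.

**Lemma 3 (Hiding).** *On the perturbed cycle, every protocol with at most $Q$ calls satisfies $\mathrm{TV}(\bar P_{ij},\bar P_{\hat i\hat j})\le 2Q\,2^{-d}$ for all $i,j$.*

A conversation that treats deep types alike cannot produce agreement, however long it lasts. The proof is in Appendix A.5.

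**Lemma 4 (Conservation).** *Let $P$ be a rectangular channel on the perturbed cycle with $P_{ij}=P_{\hat i\hat j}$ for all $i,j$. Then, for the utility (1) and every rule $\hat c$,*
$$\mathrm{Dis}(P)\ge\frac1{512d},\qquad \mathrm{Reg}(P)\ge\frac1{2048d}.$$

## 4 Main Theoretical Result

**Proposition 1 (Every protocol needs exponentially many calls).** *Let $0<\varepsilon\le2^{-18}$ and $d=\lfloor1/(4096\varepsilon)\rfloor$. For all sufficiently large $w$ and every $(Q,w/4)$-protocol with $Q\le2^{d/2}$, there is an instance with a binary label on which*
$$\mathrm{Dis}>\varepsilon\qquad\text{and}\qquad\mathrm{Reg}>\varepsilon,$$
*the latter for the utility (1) and every rule $\hat c$. On the same instance, both inequalities hold after every fixed number of messages.*

*Proof.* Apply Lemma 2 to the perturbed cycle with $\xi=2^{-d}$, and let $P$ be the resulting channel. The disagreement and regret on the named instance equal $\mathrm{Dis}(P)$ and $\mathrm{Reg}(P)$.

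Define $P'_{ij}=P_{\hat i\hat j}$. This channel is rectangular and satisfies the hypothesis of Lemma 4. By Lemmas 2 and 3,
$$\mathrm{TV}(P_{ij},P'_{ij})\le(2Q+2)2^{-d}\le4\cdot2^{-d/2}\qquad\text{for all }i,j.$$
Lemmas 1 and 4, together with $d\ge64$, now give
$$\min\{\mathrm{Dis}(P),\mathrm{Reg}(P)\}\ge\frac1{2048d}-20\cdot2^{-d/2}>\frac1{4096d}\ge\varepsilon.$$
A prefix of the conversation also has a rectangular channel, and passing to a prefix cannot increase total variation. The same argument therefore applies to each prefix. ∎

Aaronson's criterion is that a referee who sees $(\omega,\Pi)$ should be unable to distinguish the bounded agents from Bayesians running an agreement protocol. Proposition 1 covers every choice of that protocol.

**Corollary 1 (No polynomial imitation).** *Suppose that, for all large $w$ and on every instance, a $(Q,w/4)$-protocol produces a law of $(\omega,\Pi)$ within total variation $\zeta$ of that of a protocol under which Bayesians $(\varepsilon,\delta)$-agree at some step. If $\varepsilon+\delta+\zeta$ is sufficiently small, then $Q\ge2^{\Omega(1/(\varepsilon+\delta+\zeta))}$.*

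*Proof.* At that step, Lemma 1 gives $\mathrm{Dis}\le\varepsilon+\delta+5\zeta$ for the bounded agents. Apply Proposition 1. ∎

**Comparison with communication.** Agents who know the naming can announce their types and agree exactly after $O(\log(1/\varepsilon))$ bits. The hard instance is thus easy for communication. Its difficulty lies in working out what to say.

## 5 Upper Bound and Optimality for Decisions

Algorithm 1 nearly matches the lower bound on regret. The agents take turns recommending an action, each chosen from $k$ posterior samples. Because a recommendation depends only on samples, the listener can condition on it exactly by rejection sampling.

---

**Algorithm 1: Agreeing on one of $K$ actions with regret $\eta$**

Set $T=\lceil4/\eta\rceil$, $k=\lceil32\eta^{-2}\ln K\rceil$ and $G=K(k+1)$. Alice speaks in odd rounds and Bob in even rounds. The messages are $m_1,m_2,\dots$

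$\mathrm{Recommend}(t,s)$: Run $\mathrm{Sample}(t-1,\text{speaker of round }t,s)$ independently $k$ times. Return the action with the largest average utility on these samples, breaking ties in a fixed order.

$\mathrm{Sample}(t,\text{side},s)$:

1. If $t=0$, return the answer to the call $(\text{side},s)$.
2. If this side spoke in round $t$, return $\mathrm{Sample}(t-1,\text{side},s)$.
3. Otherwise draw $\omega'\leftarrow\mathrm{Sample}(t-1,\text{side},s)$, and let $s'$ be the other side's signal in $\omega'$. Return $\omega'$ if $\mathrm{Recommend}(t,s')=m_t$. If not, repeat this step.

**Protocol:** Draw $t^*$ uniformly from $\{1,\dots,T\}$ using the shared string. For $t=1,\dots,t^*$, the speaker sends $m_t=\mathrm{Recommend}(t,\text{own signal})$. Output $\hat c=m_{t^*}$. An agent who would exceed $\lceil8G^T/\eta\rceil$ calls stops calling and sends a default action from then on.

---

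**Proposition 2 (Matching upper bound).** *For every utility with $K\ge2$ actions and every $\eta\in(0,1)$, Algorithm 1 achieves $\mathrm{Reg}\le\eta$ on every instance. It exchanges $O(\eta^{-1}\log K)$ bits and makes $2^{O(\eta^{-1}\log(K/\eta))}$ calls.*

The proof is in Appendix A.6. By Proposition 1, the exponent is optimal for $K\ge3$ up to the factor $\log(K/\eta)$.

**Source of the logarithmic factor.** Both bounds reflect about $1/\eta$ levels of nested inference. Each level of Algorithm 1 multiplies the cost by $G$, whereas Lemma 3 charges a factor of $2$ per level. We do not know which bound is closer to the truth.

**Remark 1 (Beliefs).** Take $U(c,f)=1-(c-f)^2$, with actions on a grid in $[0,1]$ that contains both endpoints and has spacing at most $\varepsilon/2$. Then
$$\mathrm{Reg}\ge\mathbb E(a-\hat c)^2+\mathbb E(b-\hat c)^2-\varepsilon^2/8\ge\mathrm{Dis}^2/2-\varepsilon^2/8.$$
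Choosing $\eta=\varepsilon^2/4$ gives $\mathrm{Dis}\le\varepsilon$. With Markov's inequality, this yields the other two upper bounds in Table 1. These do not match our lower bounds.

## 6 Independent Signals and Constant Failure Probability

On the perturbed cycle the signals are correlated, and disagreement can be confined to an event of probability $O(1/d)$. Neither feature is needed to rule out polynomial cost.

**Proposition 3 (A superpolynomial bound).** *Let $\ell=\lfloor\log_{16}(1/(13\varepsilon))\rfloor\ge2$. For all sufficiently large $w$ and every $(Q,w/4)$-protocol with $Q\le4^{\ell^2}/20$, there is an instance with a binary label and independent signals on which the agents fail to $(\varepsilon,1/5)$-agree.*

The proof, in Appendix A.7, uses a chain of $\ell$ bits held alternately by the two agents. Geometrically decreasing weights prevent either agent from cancelling the influence of one bit with that of the others. Agreement then forces information about the last bit into the transcript.

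## 7 Related Work

**Complexity of agreement.** The oracle model and the question we answer are due to Aaronson (2005). His lower bound for arbitrary protocols is $\Omega(\log(1/\varepsilon))$ bits of communication. Nayebi (2025) extends his sampling procedure to several agents and tasks without a common prior, and proves communication lower bounds in that setting. We know of no published superpolynomial bound on oracle calls that applies to every protocol for two agents with a common prior.

**Tractable agreement.** Collina et al. (2025) obtain polynomial-time protocols by replacing Bayesian rationality with calibration conditions. Their efficient agents agree on announced predictions, which need not be posteriors given the full signal and transcript. Proposition 1 shows that some relaxation is necessary in the sampling model.

**Decisions and accuracy.** Collina et al. also show that Bayesians agree on actions within $O(1/(\varepsilon\delta))$ messages. Our regret is an averaged variant of their criterion, and Proposition 2 uses their idea of taking utility as a potential. Bedaywi et al. (2026) study the utility achieved by protocols that announce actions. Frongillo et al. (2023) give conditions under which agreement implies accuracy.

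**Techniques.** Chains of types that delay agreement or common knowledge go back to Geanakoplos and Polemarchakis (1982) and Rubinstein (1989). Behnezhad et al. (2023) hide the layers of a graph behind decoy edges to prove lower bounds for local matching algorithms. Our hiding argument is in that spirit, and is related to information decay on trees (Evans et al., 2000). Random names are standard in generic-model lower bounds (Shoup, 1997). Randomizing messages to make them simulable is Aaronson's idea, and nested conditioning as a model of reasoning about other agents appears in Stuhlmüller and Goodman (2014). The main new ingredient is Lemma 4, which handles all conversations at once.

## 8 Conclusion

Agents with sampling access to a common prior need exponentially many calls to agree, and no choice of protocol avoids this. For decisions, the exponent is $1/\eta$ up to a logarithmic factor. For beliefs, polynomial cost is impossible even at failure probability $1/5$, but the exact exponent remains open (Appendix B).

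## References

- S. Aaronson. The complexity of agreement. *STOC*, 2005. arXiv:cs/0406061.
- R. Aumann. Agreeing to disagree. *Annals of Statistics*, 1976.
- M. Bedaywi, S. Emmons, N. Haghtalab and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
- S. Behnezhad, M. Roghani and A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. *FOCS*, 2023.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.
- N. Collina, S. Goel, V. Gupta and A. Roth. Tractable agreement protocols. *STOC*, 2025. arXiv:2411.19791.
- W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.
- R. Frongillo, E. Neyman and B. Waggoner. Agreement implies accuracy for substitutable signals. *EC*, 2023.
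- J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 1982.
- A. Nayebi. Intrinsic barriers and practical pathways for human-AI alignment: an agreement-based complexity analysis. arXiv:2502.05934, 2025.
- A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review*, 1989.
- V. Shoup. Lower bounds for discrete logarithms and related problems. *EUROCRYPT*, 1997.
- A. Stuhlmüller and N. Goodman. Reasoning about reasoning by nested conditioning: modeling theory of mind with probabilistic programs. *Cognitive Systems Research*, 2014.

## Appendix A: Proofs

### A.1 Stability (Lemma 1)

Let $p,p'$ be the two laws, with beliefs $a,b$ and $a',b'$. Define beliefs arbitrarily in $[0,1]$ on null events. For $z=(x,\pi)$ we have $\sum_f p'(z,f)(f-a'(z))=0$, so
$$p(z)\,(a(z)-a'(z))=\sum_f\bigl(p(z,f)-p'(z,f)\bigr)\,(f-a'(z)).$$
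Summing absolute values gives $\mathbb E_p|a-a'|\le2\gamma$, and likewise $\mathbb E_p|b-b'|\le2\gamma$. The expectations of $|a'-b'|$ under $p$ and $p'$ differ by at most $\gamma$. The triangle inequality gives the bound $5\gamma$.

The quantity $V^A$ is the maximum of $\mathbb E\,U(\phi(x,\Pi),f)$ over rules $\phi$, so it changes by at most $\gamma$. The same holds for $V^B$ and for $\mathbb E\,U(\hat c,f)$. This gives the bound $4\gamma$. ∎

### A.2 Names do not help (Lemma 2)

**Part 1.** On a fixed instance, each agent's calls and coins are private randomness. Hence $\Pr(\Pi=\pi\mid x,y,\sigma)=\mu_\pi(x)\nu_\pi(y)$, where the probability of the shared string is absorbed into $\mu_\pi$. Averaging over the two independent copies preserves this product form.

The posterior of $(y,\sigma)$ given $(x,\pi)$ is proportional to $\Pr(y,\sigma\mid x)\nu_\pi(y)$. This depends on $x$ only through its type. The argument for Bob is symmetric.

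**Part 2.** Give the $M=O(N)$ copies independent uniform names. If two names coincide, define the oracle arbitrarily. Fix $(i,j)$ and the shared string. Run the protocol twice, independently given the naming, obtaining $\Pi$ and $\Pi'$.

Consider a hybrid in which a call goes to the earliest matching copy seen in the current run, and returns $\bot$ if there is none. The hybrid agrees with the true experiment unless two names coincide or a call names a copy that its run has not seen. In the hybrid, the names of unseen copies are uniform given that run's view. These two events therefore have total probability at most $(M^2+2QM)2^{-w}$.

The hybrid in turn agrees with two independent tree experiments until some copy is drawn twice. At most $2Q+4$ copies are drawn, each uniform among $N$ given its type. Thus $(\Pi,\Pi')$ is within total variation
$$\theta=(M^2+2QM)2^{-w}+(2Q+4)^2/N=O(2^{-w/3})$$
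of $\bar P_{ij}\otimes\bar P_{ij}$. The constant depends only on $D_0$ and $Q$. Taking expectations over the naming,
$$\mathbb E\|P_{ij}-\bar P_{ij}\|_2^2=\Pr(\Pi=\Pi')-2\,\mathbb E\,\bar P_{ij}(\Pi)+\|\bar P_{ij}\|_2^2\le3\theta.$$

There are at most $2^{w/4+1}$ message sequences, so Cauchy–Schwarz gives $\mathbb E\,\mathrm{TV}(P_{ij},\bar P_{ij})=O(2^{-w/24})$. Average this bound over the shared string and sum it over the finitely many pairs $(i,j)$. By Markov's inequality, with probability tending to one as $w\to\infty$, the names are distinct and all these distances are at most $\xi$. The convergence is uniform over protocols. ∎

### A.3 An auxiliary lemma on marked paths

A tree experiment can be generated in advance. Give every vertex an infinite list of children, and let the $k$-th call on a vertex reveal its $k$-th child.

**Lemma 5.** *Suppose some edges are marked. Let $\mathcal G$ be data that determine all names, labels and coins. Suppose that, given $\mathcal G$, edges are marked independently, each with probability at most $q$. Then a protocol with at most $Q$ calls explores a downward path of $h$ marked edges with probability at most $Qq^h$.*

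*Proof.* The data $\mathcal G$ determine the explored forest, which has at most $Q$ edges. Each edge ends at most one downward path of length $h$. Take a union bound conditionally on $\mathcal G$. ∎

### A.4 Hiding (Lemma 3)

**An ideal experiment.** Add a state $\star$ to each side, and modify the tree experiment as follows.

- A deep root is replaced by $\star$, and so is a deep type reached by a jump.
- From $\star$, a step occurs with probability $1/3$. It leads to $\star$, carries a uniform label, and is marked. Otherwise a jump occurs.
- Steps from ordinary types are unchanged.

The ideal experiment is the same for the roots $(i,j)$ as for $(\hat i,\hat j)$.

**Coupling.** Run the ideal and original experiments together, so that every $\star$ vertex has a true type in the original one. Use the same names, coins, choices between step and jump, jump outcomes, and steps from ordinary types.

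Now consider a step from a $\star$ vertex whose true type is neither $1$ nor $n$. The two incident edges have opposite signs, so the original label is uniform, and we use it in both experiments. The two views therefore agree until a step is taken from a $\star$ vertex of true type $1$ or $n$.

Every deep type is at distance at least $d$ from $\{1,n\}$. Such a vertex thus ends an explored downward path of at least $d$ marked edges.

**Counting.** In the ideal experiment, let $\mathcal G$ consist of all states, labels, names and coins. The law of a vertex's subtree depends only on its state, so the marks are independent given $\mathcal G$. Only edges from $\star$ to $\star$ can be marked. A jump leads to $\star$ with probability $1/2$, and labels are uniform for both steps and jumps. Each such edge is therefore marked with conditional probability
$$\frac{1/3}{1/3+(2/3)(1/2)}=\frac12.$$
By Lemma 5, the coupling fails with probability at most $Q2^{-d}$. Both $\bar P_{ij}$ and $\bar P_{\hat i\hat j}$ are within this distance of the same ideal law. ∎

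### A.5 Conservation (Lemma 4)

**Step 1: Typical transcripts.** Let $W_\pi$ be the common value of $P_{ij}(\pi)$ for deep $i$ and $j$. Then $\sum_\pi W_\pi=1$. Consider only transcripts with $W_\pi>0$. For these we can write
$$P_{ij}(\pi)=W_\pi\,r_\pi(i)\,r_\pi(j),\qquad r_\pi=1\text{ on deep types}.$$
Pairing a type $v$ with a deep type of the other agent shows that $\sum_\pi W_\pi r_\pi(v)\le1$.

Let $\bar r^A_\pi$ and $\bar r^B_\pi$ be the averages of $r_\pi$ over odd and even types. Both are at least $1/2$, and $\sum_\pi W_\pi(\bar r_\pi^A+\bar r_\pi^B)\le2$. Call $\pi$ *typical* if $\bar r_\pi^A+\bar r_\pi^B\le4$. By Markov's inequality,
$$\sum_{\pi\text{ typical}}W_\pi\ge\tfrac12.\tag{2}$$

**Step 2: Beliefs.** Fix a typical $\pi$ and drop it from the notation. Let $\alpha(v)$ be the expectation of $\sigma$ given type $v$ and transcript $\pi$. Steps put mass $1/(12d)$ on each edge. Jumps put mass $1/(6d^2)$ on each pair of types and have a uniform label. Bayes' rule gives
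$$\alpha(v)=\frac{\sum_{u\sim v}\operatorname{sign}(u,v)\,r(u)}{\sum_{u\sim v}r(u)+4\bar r},$$
where $u$ ranges over the two neighbors of $v$, and $\bar r\le7/2$ is the other agent's average. If $r(v)=0$, take this formula as the definition of $\alpha(v)$.

Call the types $d+2,\dots,3d-1$ the *core*. Both neighbors of a core type are deep, so $\alpha=0$ on the core.

Set $r(0)=0$ as a convention. For $1\le v\le d+1$,
$$|\alpha(v)|\ge\frac{|r(v+1)-r(v-1)|}{r(v+1)+r(v-1)+14}.\tag{3}$$
For $v\ge2$ this holds because the two edges have opposite signs. For $v=1$ both signs are positive, so dropping $r(n)$ can only decrease $\alpha(1)$.

**Step 3: Telescoping.** Put $\rho=\min\{r,1\}$. For $s\ge t\ge0$,
$$\frac{s-t}{s+t+14}\ge\frac{\min\{s,1\}-\min\{t,1\}}{16}.$$
Indeed, the right side vanishes if $t\ge1$. Otherwise the left side increases with $s$, so we may replace $s$ by $\min\{s,1\}$, after which its denominator is at most $16$. Combining this with (3),
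$$\sum_{v=1}^{d+1}\rho(v)|\alpha(v)|\ge\frac1{16}\sum_{v=1}^{d+1}\rho(v)\bigl(\rho(v+1)-\rho(v-1)\bigr)=\frac{\rho(d+1)\rho(d+2)-\rho(0)\rho(1)}{16}=\frac1{16}.\tag{4}$$

**Step 4: Disagreement.** For $1\le v\le d+1$, let $E_{v,\pi}$ be the event that one agent has type $v$, the other has a core type, and the transcript is $\pi$. These events are disjoint. Each agent has $d-1\ge3d/4$ core types, so counting only jumps gives
$$\Pr(E_{v,\pi})\ge\frac{3d}{4}\cdot\frac{W_\pi\rho(v)}{6d^2}=\frac{W_\pi\rho(v)}{8d}.$$
On $E_{v,\pi}$ we have $|a-b|=|\alpha(v)|/2$. By (4), each typical transcript contributes at least $W_\pi/(256d)$ to $\mathrm{Dis}(P)$. Now (2) gives $\mathrm{Dis}(P)\ge1/(512d)$.

**Step 5: Regret.** The regret is the expected sum of the two agents' conditional regrets, each of which is nonnegative. Fix a typical $\pi$.

Suppose first that $\hat c(\pi)$ abstains. Then type $v$ has conditional regret $\max\{|\alpha(v)|-\tau,0\}/2$. By (4) and $(d+1)\tau\le1/32$, the events $E_{v,\pi}$ contribute at least
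$$\frac{W_\pi}{16d}\Bigl(\frac1{16}-(d+1)\tau\Bigr)\ge\frac{W_\pi}{512d}.$$

Suppose instead that $\hat c(\pi)$ predicts a label. Then every core type has conditional regret $\tau/2$. The probability that both types are in the core and the transcript is $\pi$ is at least $(3d/4)^2W_\pi/(6d^2)=3W_\pi/32$. The contribution is at least $3\tau W_\pi/32\ge W_\pi/(1024d)$.

In both cases $\pi$ contributes at least $W_\pi/(1024d)$, and (2) completes the proof. ∎

### A.6 The upper bound (Proposition 2)

We first analyze Algorithm 1 without its limit on calls.

**Step 1: Exact sampling.** We claim that $\mathrm{Sample}(t,\text{side},s)$ draws from the posterior given that signal and $m_{\le t}$, whenever they have positive probability. This is clear for $t=0$.

Suppose Bob speaks in round $t$, the other case being symmetric. Given $(y,m_{<t})$, his message is independent of $\omega$, so his posterior does not change. Alice's posterior becomes
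$$\Pr(\omega\mid x,m_{\le t})\propto\Pr(\omega\mid x,m_{<t})\,\Pr(m_t\mid y(\omega),m_{<t}).$$
By induction, the rejection loop proposes from the first factor and accepts with probability equal to the second. Its recursive invocations concern only signals of positive probability given $m_{<t}$. This proves the claim.

**Step 2: Regret.** Let $u_t=\mathbb E\,U(m_t,f)$, and let $V_t^A,V_t^B$ be the values of Definition 2 after $t$ rounds.

The expected loss from choosing the empirically best action is at most the expected largest overestimate of an action's mean utility. By Hoeffding's lemma, this is at most $\sqrt{\ln K/(2k)}\le\eta/8$.

If Bob speaks in round $t$, it follows that $V_t^B=V_{t-1}^B\le u_t+\eta/8$. Alice would speak next, so $V_t^A\le u_{t+1}+\eta/8$. The same holds with the roles exchanged. Stopping at round $t$ therefore gives regret at most $u_{t+1}-u_t+\eta/4$. Averaging over $t^*$,
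$$\mathrm{Reg}\le1/T+\eta/4\le\eta/2.$$

**Step 3: Expected cost.** Let $C^A_t(x,m_{\le t})$ and $C^B_t(y,m_{\le t})$ be the expected numbers of calls made by $\mathrm{Sample}$ on the two sides. Let $c_t$ be the larger of their means over the conversation, so that $c_0=1$.

Suppose Bob speaks in round $t$. Then $C_t^B=C_{t-1}^B$. One trial of Alice's rejection loop has expected cost
$$H=C_{t-1}^A(x,m_{<t})+k\,\mathbb E\bigl[C_{t-1}^B(y,m_{<t})\bigm|x,m_{<t}\bigr],$$
and succeeds with probability $\Pr(m_t\mid x,m_{<t})$. Wald's identity gives $C_t^A=H/\Pr(m_t\mid x,m_{<t})$. The quantity $H$ does not depend on $m_t$, which takes at most $K$ values. Hence
$$\mathbb E\,C_t^A\le K\,\mathbb E H\le K(k+1)c_{t-1}.$$
Thus $c_t\le G^t$, and the protocol makes at most $\sum_{t=1}^TkG^{t-1}\le G^T$ calls in expectation.

**Step 4: Truncation.** By Markov's inequality, the limit on calls changes the execution with probability at most $\eta/8$. By Lemma 1, this adds at most $\eta/2$ to the regret. The total number of calls is at most $2\lceil8G^T/\eta\rceil$, and at most $T\lceil\log_2K\rceil$ bits are sent. ∎

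### A.7 Independent signals (Proposition 3)

**Step 1: The type model.** Let $z_1,\dots,z_\ell$ be independent uniform signs, and put $z_0=1$. Alice's type consists of the bits with odd index, and Bob's of those with positive even index. Set $\lambda_k=4^{-(\ell+k)}$ for $1\le k\le\ell$, and let $\kappa=\sum_k\lambda_k\le4^{-\ell}/3$.

With probability $\lambda_k$, select index $k$ and set $\sigma=z_{k-1}z_k$. With probability $1-\kappa$, select no index and let $\sigma$ be uniform. The types are independent, and so are the signals under any naming. Fix the naming given by Lemma 2 with $\xi=1/100$.

**Step 2: The last bit is hidden.** In the tree experiment, mark each edge on which an index was selected. Given all types, labels, names and coins, the marks are independent. Each has probability at most
$$\frac{\kappa}{\kappa+(1-\kappa)/2}\le2\kappa\le4^{-\ell}.$$

Construct a second experiment by flipping $z_\ell$ at the root that holds it and propagating the change downwards. Keep all names, coins, selected indices and unmarked labels. Whenever an edge label is the product of the parent's flipped bit and a bit of the child, flip that bit of the child.

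Each vertex has at most one flipped bit. Each child's type remains uniform and independent of its selected index and of everything generated before it. The second experiment thus has the correct law.

Labels are preserved unless the bit to be flipped is the constant $z_0$, in which case we change the label instead. The flipped index moves by one along each marked edge, so this requires a downward path of at least $\ell$ marked edges. By Lemma 5, the two transcripts differ with probability at most $Q4^{-\ell^2}\le1/20$.

On the named instance, write $\bar z_k=\mathbb E[z_k\mid\Pi]$. Then $\mathbb E|\bar z_\ell|$ equals the total variation distance between the laws of $\Pi$ given $z_\ell=1$ and given $z_\ell=-1$. This is at most $1/20+2\xi=0.07$, so
$$\Pr(|\bar z_\ell|<1/2)\ge0.86.\tag{5}$$

**Step 3: An uncertain bit forces disagreement.** Fix a transcript with $|\bar z_\ell|<1/2$. The channel is rectangular, so the two types remain independent given this transcript. Each agent's expectation of $\sigma$ is therefore a constant plus $\sum_k g_kz_k$, summed over that agent's bits, where
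$$g_k=\lambda_k\bar z_{k-1}+\lambda_{k+1}\bar z_{k+1}$$
and the second term is absent for $k=\ell$.

Let $h$ be the least index with $|\bar z_h|<1/2$. For $1\le k\le h$,
$$|g_k|\ge\frac{\lambda_k}2-\frac{\lambda_k}4=\frac{\lambda_k}4,\qquad |g_{k+2}|+|g_{k+4}|+\dots\le\sum_{k'\ge k+2}\lambda_{k'}\le\frac{\lambda_k}{12}.$$

Take two types of the agent who holds $z_h$ that differ in $z_h$. Let $k\le h$ be the first index at which they differ. Their expectations of $\sigma$ differ by at least $2(\lambda_k/4-\lambda_k/12)\ge\lambda_\ell/3$. Their beliefs about $f$ thus differ by at least $\lambda_\ell/6=16^{-\ell}/6>2\varepsilon$.

Now fix the other agent's type. All types whose belief is within $\varepsilon$ of that agent's belief must share a single value of $z_h$. By conditional independence, they have total probability at most $(1+|\bar z_h|)/2<3/4$. Combining this with (5),
$$\Pr(|a-b|>\varepsilon)\ge0.86/4>1/5.\qquad∎$$

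## Appendix B: Open Questions

1. For $\mathrm{Dis}\le\varepsilon$, the logarithm of the query complexity lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-2}\log(1/\varepsilon))$. What is its true order?
2. At constant failure probability, is the cost quasi-polynomial in $1/\varepsilon$, or exponential in a power of $1/\varepsilon$?
3. Our lower bound for decisions uses three actions. Is agreement on a binary decision cheaper?
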